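\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage[margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{{\rm d}}
\newcommand{\E}{{\rm E}}
\newcommand{\pr}{{\rm Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{{\rm KL}}
\newcommand{\Mscr}{\mathscr{M}}
\newcommand{\obs}{{\rm obs}}
\newcommand{\risk}{{\rm risk}}

\title{Regression discontinuity design with heterogeneous\\ effects on the hazard: Lower bounds and examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
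\maketitle

\begin{abstract}
{\small The local polynomial Aalen estimator of Stoltenberg (2022) was proposed both for homogeneous effects on the hazard and, as an estimator of the average effect among those at risk, for heterogeneous ones. This paper studies how far the second use extends. When the population varies continuously across the cut-off, a weighted time integral of the jump in the at-risk effect is shown to bound the Kullback--Leibler divergence between the two risk sets. The smoothness assumed in the existing theory therefore forces the effect to be homogeneous at the cut-off. If an integrated jump of size $\eps$ is tolerated, then, under independent censoring and for positive continuous observed hazards, the data determine the cumulative at-risk effect to within $\pm\{1+o(1)\}(2v\eps)^{1/2}$ as $\eps\to0$, and no better. The constant $v$ is explicit. Finally, in smooth models with bounded hazards and independent censoring, $S$ continuous derivatives across the cut-off identify the $\nu$th derivative of the population effect if and only if $2\nu\le S$.}
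\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Additive hazards; causality; censoring; dynamic selection; effect heterogeneity; Kullback--Leibler divergence; partial identification; risk sets.}

\section{Introduction}\label{sec:intro}
A regression discontinuity design rests on the premise that nothing but treatment changes abruptly at a known threshold \citep{hahn2001}. When the outcome is a lifetime, this premise concerns the population at time zero. Hazard rates concern those still at risk later on, and treatment has had a hand in selecting them. \citet{stoltenberg2022} brought the design to the counting process setting, with large-sample theory for a local polynomial version of Aalen's estimator. Its causal reading is first obtained by assuming that the effect on the hazard does not vary with the unobserved confounder. Section~1.3 of that paper then argues that the assumption can be removed, at the cost of changing the estimand to an average over those at risk. Here we ask how much room there is for such an extension.

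We keep the notation of that paper. There is a real forcing variable $Z$, a cut-off $z_0$, a treatment indicator $X=I\{Z\ge z_0\}$, and an unobserved confounder $U$. Given $(Z,U)=(z,u)$, the potential lifetime $\widetilde T^g$ has hazard $\alpha_g(t,z,u)$ for $g=0,1$, and follow-up ends at $\tau<\infty$. Call the effect {\it homogeneous at $z$} if, given $Z=z$, the path $t\mapsto\alpha_1(t,z,U)-\alpha_0(t,z,U)$ almost surely equals a fixed function. This is Stoltenberg's Assumption~1 at the point $z$. With $Y(t)$ the observed at-risk indicator, set
\begin{equation}
\bar\alpha_k(t,z)=\E\{\alpha_k(t,Z,U)\mid Z=z,Y(t)=1\},\qquad
\theta_\risk=\bar\alpha_1-\bar\alpha_0 .
\label{eq:baralpha}
\end{equation}
The function $\theta_\risk$ is the average effect among those at risk. Stoltenberg's Assumption~5(b), on which the theory is built, requires $\bar\alpha_0$ and $\bar\alpha_1$ to have $S$ continuous derivatives in $z$ on an interval around $z_0$.\footnote{Equation~\eqref{eq:baralpha} follows Eqs.~(1.9) and (1.11) of \citet{stoltenberg2022} as they are written. One could instead average each $\alpha_k$ over its own potential risk set. The smoothness assumption is then harmless, but the difference of the two averages is the function $\theta_\obs$ of Section~\ref{sec:estimands}, and no longer $\theta_\risk$.}

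There are three results, all for populations that vary continuously across the cut-off. First, any heterogeneity at the cut-off makes $\theta_\risk$ jump there. Theorem~\ref{thm:jump} gives a lower bound for the integrated jump, with no model for the confounder and no bound on the hazards. Hence Assumption~5(b), already with $S=0$, implies homogeneity at $z_0$, the assumption it was meant to do without. Second, a small jump is costly. Under independent censoring, and for positive continuous observed hazards, an integrated jump of size $\eps$ leaves the cumulative at-risk effect undetermined by an amount of order $\eps^{1/2}$. Theorem~\ref{thm:bias} gives the sharp constant, and Corollary~\ref{cor:inference} turns this into a lower bound for all estimators. Third, heterogeneity may appear gradually as $z$ moves away from $z_0$. In smooth models with bounded hazards and independent censoring, Theorem~\ref{thm:half} shows that Assumption~5(b) identifies the derivatives of the population effect up to order $S/2$, and not beyond.

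Selection in risk sets has been much discussed since \citet{hernan2010}. \citet{aalen2015} observed that the confounder has the same distribution in the two risk sets when the hazard is additive in treatment and confounder, and in general not otherwise; see also \citet{martinussen2020}. Our first result strengthens the converse, since it needs balance only in the mean of one variable, the individual effect. The closest work is \citet{post2024}. They decompose the observed hazard difference in a trial into the effect among treated survivors and a selection term, and show that this term vanishes when the untreated hazard and the effect are driven by independent variables. For time-constant individual effects, their results give the sign of our jump in that independent case. We allow arbitrary dependence and time variation. \citet{vikstrom2018} bound the effect among treated survivors in discrete time, one period at a time, and \citet{liu2026} finds identified sets for the mean individual hazard behind a single survival curve. The restriction found here ties the two groups of survivors together, and does so across time. The designs of \citet{cho2019} and \citet{schuessler2026} have estimands that do not condition on survival, and are not affected.

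The rest of this section introduces the two potential risk sets, the identity behind all our bounds, and the estimands. Section~\ref{sec:assumptions} states the assumptions and works through a special case. The three theorems are in Section~\ref{sec:general}. The appendices contain the least favourable models and the proof of Theorem~\ref{thm:bias}.

\subsection{Potential risk sets}\label{sec:risksets}
The confounder takes values in an arbitrary measurable space, and $\E_z$ denotes expectation under a fixed version of the conditional law given $Z=z$. Write $A_g(t)=\int_0^t\alpha_g(s,z,U)\,\dd s$. The following conditions are in force throughout. The hazards are jointly measurable and continuous in $t$, with $\E_zA_g(\tau)<\infty$. The censoring time $C$ is independent of the potential lifetimes given $(Z,U)$, and $c(t,z,u)=\pr(C\ge t\mid Z=z,U=u)$ is positive and continuous in $t\in[0,\tau]$. The joint law of $\widetilde T^0$ and $\widetilde T^1$ plays no role.

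Let $T^g=\min(\widetilde T^g,C)$. The probability of being at risk in world $g$ is
\[
P_g(t)=c(t,z,U)e^{-A_g(t)}\quad\text{given $(Z,U)$,}\qquad
y_g(t,z)=\E_zP_g(t)\quad\text{given $Z$.}
\]
The mean of hazard $k$ over risk set $g$ is
\[
a_{gk}(t,z)=\frac{\E_z\{P_g(t)\alpha_k(t,z,U)\}}{y_g(t,z)},\qquad g,k=0,1 .
\]
These functions are integrable in $t$. The gap between the mean effects in the two risk sets, and its weighted integral, are
\begin{equation}
j=(a_{01}-a_{00})-(a_{11}-a_{10}),\qquad
J(t,z)=\int_0^t y_0(s,z)j(s,z)\,\dd s .
\label{eq:jump}
\end{equation}
Notice that $j$ is unchanged when the labels $0$ and $1$ are exchanged. Finally, let
\[
R_t=\frac{P_1(t)/y_1(t,z)}{P_0(t)/y_0(t,z)},\qquad D_t=\log R_t,\qquad \phi(r)=r-1-\log r .
\]
Thus $R_t$ is the likelihood ratio between the laws of $U$ in the treated and the untreated risk set. The function $\phi$ is convex and nonnegative, and vanishes only at $r=1$.

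\begin{lemma}\label{lemma:identity}
For every $z$ and every $t\in[0,\tau]$, we have $J(t,z)=\E_z\,\phi(R_{T^0\wedge t})$. In particular,
\begin{equation}
J(t,z)\ge \E_z\{P_0(t)\phi(R_t)\}+\E_z\int_0^t P_0(s)\alpha_0(s,z,U)\phi(R_s)\,\dd s .
\label{eq:budget}
\end{equation}
\end{lemma}

\begin{proof}
For fixed $U$, the path $D=A_0-A_1+\log(y_0/y_1)$ is continuous, of bounded variation, and starts at zero. Since $\dd\phi(R_s)=(R_s-1)\,\dd D_s$, integration by parts gives
\begin{equation}
P_0(t)\phi(R_t)+\int_0^t\phi(R_s)\{-\dd P_0(s)\}=\int_0^tP_0(s)(R_s-1)\,\dd D_s .
\label{eq:parts}
\end{equation}
The left side is the conditional mean of $\phi(R_{T^0\wedge t})$ given $(Z,U)$. On the right, $P_0(R-1)=P_1y_0/y_1-P_0$ is bounded, and the total variation of $D$ has finite mean, so Fubini's theorem applies. Because $\E_z\{P_0(R-1)\}=0$, the nonrandom part $\log(y_0/y_1)$ of $D$ contributes nothing to the expectation. The remaining part contributes the integral of
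\[
\E_z\{P_0(R-1)(\alpha_0-\alpha_1)\}=y_0\{(a_{10}-a_{11})-(a_{00}-a_{01})\}=y_0\,j .
\]
This proves the identity. The inequality follows from~\eqref{eq:parts} and $-\dd P_0\ge P_0\alpha_0\,\dd s$.
\end{proof}

Differentiating a relative entropy along a selection process is a standard device in evolutionary dynamics \citep{hofbauer1998}, and the fitness flux theorem of \citet{mustonen2010} is a relative of the lemma. What is needed here is the weight $y_0$. It gives the term caused by selection in the untreated world a known sign, whatever the hazard $\alpha_0$ may be.

\subsection{Estimands}\label{sec:estimands}
Below the cut-off the observed risk set is the untreated one, and above it the treated one. The functions in~\eqref{eq:baralpha} are therefore glued together from two pieces,
\begin{equation}
\bar\alpha_k(t,z)=a_{0k}(t,z)I\{z<z_0\}+a_{1k}(t,z)I\{z\ge z_0\}.
\label{eq:glue}
\end{equation}
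Besides $\theta_\risk$ we need the population effect and the difference of the marginal hazards,
\[
\theta(t,z)=\E_z\{\alpha_1(t,z,U)-\alpha_0(t,z,U)\},\qquad \theta_\obs=a_{11}-a_{00}.
\]
Their integrals over $[0,t]$ are denoted $\Theta_\risk$, $\Theta$ and $\Theta_\obs$. The three coincide wherever the effect is homogeneous. The data reveal $a_{00}$ below the cut-off and $a_{11}$ above it, so $\Theta_\obs(t,z_0)$ is the quantity to which the design gives direct access.

\section{The assumptions and a special case}\label{sec:assumptions}
We first list the assumptions and recall what is known about the estimator. Section~\ref{sec:two} then gives a model in which everything can be computed by hand.

\subsection{Data and assumptions}\label{sec:data}
The forcing variable has a positive density on an interval $[z_1,z_2]$ with $z_0$ in its interior. The data consist of $n$ independent copies of $Z$, together with the counting and at-risk processes on $[0,\tau]$. Each result below names the assumptions it uses.

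\begin{assumption}\label{ass:cont}
For each $t$, the four functions $z\mapsto a_{gk}(t,z)$ are finite and continuous at $z_0$.
\end{assumption}

\begin{assumption}\label{ass:cens}
The censoring time is independent of $(Z,U)$, so that $c(t,z,u)=1-H(t)$ for a distribution function $H$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
The hazards are bounded. The functions $a_{gk}$ and $\theta$, and their derivatives in $z$ up to order $S$, exist and are jointly continuous for $t\in[0,\tau]$ and $z$ near $z_0$.
\end{assumption}

Assumption~\ref{ass:cont} expresses the premise of the design. It involves only the potential outcomes and the censoring time, and not the assignment rule. By dominated convergence it holds if the hazards are bounded, $\alpha_g$ and $c$ are continuous in $z$, and the law of $U$ given $Z=z$ is continuous in total variation. \citet{stoltenberg2022} appeals to this premise informally but does not list it; Remark~\ref{rem:needed} shows that we need it. By~\eqref{eq:glue}, it makes $j$ a jump:
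\begin{equation}
j(t,z_0)=\theta_\risk(t,z_0-)-\theta_\risk(t,z_0).
\label{eq:isjump}
\end{equation}

Assumption~\ref{ass:cens} is the censoring model behind Eq.~(2.2) of that paper. Under it, Fubini's theorem gives $y_g(t,z)=\{1-H(t)\}\exp\{-\int_0^ta_{gg}(s,z)\,\dd s\}$, and so
\begin{equation}
D_t=\Theta_\obs(t,z)-A_1(t)+A_0(t).
\label{eq:D}
\end{equation}

Let $\widehat\Theta$ be the local polynomial Aalen estimator of order $p$ and bandwidth $h$, evaluated at $\tau$. Its distribution depends on the law of the data alone, and can be studied in the model without a confounder that produces the same data. There, under the regularity conditions of \citet[Theorem~3.3, Corollary~3.4 and Lemma~3.7]{stoltenberg2022}, and with $nh\to\infty$ and $nh^{2p+3}\to0$,
\begin{equation}
(nh)^{1/2}\{\widehat\Theta-\Theta_\obs(\tau,z_0)\}\overset{d}\to{\rm N}(0,\sigma^2),
\qquad \widehat\sigma\overset{p}\to\sigma>0,
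\label{eq:clt}
\end{equation}
for a suitable $\widehat\sigma$. Our concern is with the centring in~\eqref{eq:clt}. The limit itself is used only as a hypothesis in Corollary~\ref{cor:inference}.

\subsection{A confounder with two values}\label{sec:two}
Let $U=\pm1$ with equal probabilities, independently of $Z$, and let Assumption~\ref{ass:cens} hold. Take smooth functions $\kappa(t)$ and $\eta(t,z)$ that vanish at $t=0$, and whose time derivatives $\kappa'$ and $\eta'$ are at most one in absolute value. Put
\begin{equation}
A_0=6t+\kappa U,\qquad
A_1=6t+(\kappa+\eta)U+\log\frac{\cosh(\kappa+\eta)}{\cosh\kappa}.
\label{eq:two}
\end{equation}
All hazards lie between $1$ and $11$. Both marginal survival functions equal $e^{-6t}\cosh\kappa$, so the data carry no trace of $\eta$, and $\Theta_\obs=0$. The mean of $U$ is $-\tanh\kappa$ in the untreated risk set and $-\tanh(\kappa+\eta)$ in the treated one. With $\Delta=\tanh(\kappa+\eta)-\tanh\kappa$, we find
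\begin{equation}
\begin{gathered}
a_{10}-a_{00}=-\kappa'\Delta,\qquad a_{01}-a_{11}=(\kappa'+\eta')\Delta,\\
j=\eta'\Delta,\qquad \Theta=\log\frac{\cosh(\kappa+\eta)}{\cosh\kappa}.
\end{gathered}
\label{eq:twoformulas}
\end{equation}

Two features can be read off. When $\eta$ is scaled towards zero, the jump is of second order, while $\Theta$ and $\Theta_\risk=\int\kappa'\Delta\,\dd s$ are in general of first order. This is the source of the square roots below. Also, neither $j$ nor its unweighted integral has a fixed sign. Suppose that $\eta$ rises from $0$ to $\eta_0>0$ while $\kappa=\kappa_0>0$, falls back to $0$ while $\kappa=0$, and is otherwise constant in time. Then
\[
\int_0^\tau j\,\dd s=\int_0^{\eta_0}\{\tanh(\kappa_0+x)-\tanh\kappa_0-\tanh x\}\,\dd x<0 .
\]
The weight in~\eqref{eq:jump} can thus not be left out.

\section{General theory}\label{sec:general}
In Sections~\ref{sec:jump} and~\ref{sec:bias}, a function whose argument $z$ is omitted is evaluated at $z_0$.

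\subsection{The jump and its lower bound}\label{sec:jump}
Let $\KL(t)=\E_{z_0}\{P_0(t)\log(1/R_t)\}/y_0(t)$. This is the Kullback--Leibler divergence of the law of $U$ in the untreated risk set from its law in the treated risk set.

\begin{theorem}\label{thm:jump}{\sc (Lower bound)}
For every $t\in[0,\tau]$,
\begin{equation}
J(t)\ge y_0(t)\KL(t)+\int_0^t y_0\,a_{00}\,\phi\Big(\frac{a_{10}}{a_{00}}\Big)\dd s ,
\label{eq:lower}
\end{equation}
where the integrand is taken to be zero if $a_{00}=0$. Under Assumption~\ref{ass:cont}, the following are equivalent.
\begin{itemize}\itemsep-0.2em
\item[{\rm(a)}] For every $t$, both $\bar\alpha_0(t,z)$ and $\bar\alpha_1(t,z)$ are continuous at $z=z_0$.
\item[{\rm(b)}] For every $t$, $\theta_\risk(t,z)$ is continuous at $z=z_0$.
\item[{\rm(c)}] For every $t$, $J(t)\le0$.
\item[{\rm(d)}] The effect is homogeneous at $z_0$.
\end{itemize}
If $\alpha_0$ is strictly positive, they are also equivalent to the single inequality $J(\tau)\le0$.
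\end{theorem}

\begin{proof}
Since $\E_{z_0}\{P_0(R-1)\}=0$, the first term in~\eqref{eq:budget} equals $y_0(t)\KL(t)$. At times where $0<a_{00}<\infty$, reweighting by $P_0\alpha_0/(y_0a_{00})$ gives a probability measure under which $R$ has mean $a_{10}/a_{00}$. Jensen's inequality, applied to the second term in~\eqref{eq:budget}, now gives~\eqref{eq:lower}.

Clearly (a) implies (b), and (b) implies (c) by~\eqref{eq:isjump}. If (c) holds, then~\eqref{eq:budget} and $P_0>0$ give $R_t=1$ almost surely for each $t$. By continuity of the paths, almost surely $R_t=1$ for all $t$. Then $A_1-A_0=\log(y_0/y_1)$ is nonrandom, and differentiation gives (d). If (d) holds, $P_1/P_0$ is nonrandom, so $a_{0k}=a_{1k}$ at $z_0$, and (a) follows from~\eqref{eq:glue}. Finally, suppose that $\alpha_0>0$ and $J(\tau)\le0$. Then the integral in~\eqref{eq:budget} over $[0,\tau]$ vanishes almost surely. Its integrand is continuous and nonnegative, so again $R_t=1$ for all $t$.
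\end{proof}

Under Assumption~\ref{ass:cont}, then, every model that satisfies Stoltenberg's Assumption~5(b) has $\theta_\risk(t,z_0)=\theta(t,z_0)$, and this is the effect for almost every unit at the cut-off. For the effect at the cut-off, passing to the at-risk estimand adds no generality. The conclusion allows the censoring to depend on the confounder.

\begin{remark}\label{rem:trial}
The inequality~\eqref{eq:lower} concerns a single population, and so it applies to a randomised trial. The effect among untreated survivors is at least the effect among treated survivors, on $y_0$-weighted average over any interval $[0,t]$. The two agree at all times only under homogeneity. One of them alone can equal $\theta_\obs$ in the presence of heterogeneity, as in the independence model of \citet{post2024}. The theorem then gives the sign and a minimal size of the weighted bias for the other. Moreover, $\KL(t)$ can only decrease when $U$ is replaced by a function of $U$. Imbalance among survivors in a measured component of $U$ therefore gives a lower bound for $J(t)$.
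\end{remark}

\begin{remark}\label{rem:needed}
Assumption~\ref{ass:cont} can not be removed. Let censoring be independent, let $U=0$ below the cut-off, and let $U=\pm1$ with equal probabilities at and above it. Take $\alpha_0=2$, $\alpha_1(t,z,\pm1)=2\pm1$ and $\alpha_1(t,z,0)=2-\tanh t$. Then $\bar\alpha_0=2$ and $\bar\alpha_1=2-\tanh t$ for all $z$, although the effect is heterogeneous at $z_0$. Here the two sides of the cut-off hold different populations from the start.
\end{remark}

\subsection{The bias under a small jump}\label{sec:bias}
To admit heterogeneity at the cut-off one must admit a jump, and we now find what this costs. Fix the law of $Z$, the censoring distribution $H$, and two positive continuous functions $\mu_0$ and $\mu_1$ on $[0,\tau]\times[z_1,z_2]$. For $\eps>0$, let $\Mscr(\eps)$ be the class of all models with this law of $Z$ and this $H$ that satisfy Assumptions~\ref{ass:cont} and~\ref{ass:cens}, and have
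\[
a_{00}=\mu_0\ \text{ for $z<z_0$},\qquad a_{11}=\mu_1\ \text{ for $z\ge z_0$},\qquad \sup_{t\le\tau}J(t)\le\eps .
\]
The last condition holds, for instance, if the jump in~\eqref{eq:isjump} never exceeds $\eps/\tau$. All models in the class give the data the same law. By Assumption~\ref{ass:cont} they have $a_{gg}=\mu_g$ at $z_0$, so they also share $y_0$, $y_1$ and $\Theta_\obs$ there. They differ in the selection bias
\[
B=\Theta_\obs(\tau)-\Theta_\risk(\tau)=\int_0^\tau(a_{10}-\mu_0)\,\dd s .
\]
Let $B^-(\eps)$ and $B^+(\eps)$ be the infimum and the supremum of $B$ over $\Mscr(\eps)$, and define
\[
m=\min(\mu_0,\mu_1),\qquad v=\int_0^\tau\frac{m(s)}{y_0(s)}\,\dd s .
\]

\begin{theorem}\label{thm:bias}{\sc (Sharp bias bounds)}
\begin{itemize}\itemsep-0.1em
\item[{\rm(i)}] For every $\eps>0$ we have $B^+(\eps)\ge(2v\eps)^{1/2}$. As $\eps\to0$,
\[
B^{\pm}(\eps)=\pm\{1+o(1)\}(2v\eps)^{1/2}.
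\]
\item[{\rm(ii)}] Suppose that $\mu_0\le\mu_1$ at the cut-off for all $t$. For $\lambda>0$, set $\rho=y_0/(y_0+\lambda)$ and $\eps=\int_0^\tau y_0m\,\phi(\rho)\,\dd s$. Then
\[
B^-(\eps)=-\int_0^\tau m(1-\rho)\,\dd s .
\]
\item[{\rm(iii)}] Suppose that $\mu_1\le\mu_0$ at the cut-off for all $t$. For $0<\lambda<y_0(\tau)$, set $\rho=1-\lambda/y_0$ and $\eps=\int_0^\tau y_0m\,\phi(\rho)\,\dd s$. Then
\[
B^+(\eps)=-\int_0^\tau m\log\rho\,\dd s .
\]
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}

As $\lambda$ varies, part (ii) covers all $\eps>0$ and part (iii) covers an interval starting at zero. When the two observed hazards are equal, both parts apply. Part (i) also covers hazards that cross. If $\mu_0\le\mu_1$, then $v$ is the familiar variance integral of the Nelson--Aalen estimator for the untreated.

For an illustration, take $\mu_0=\mu_1=1$, $\tau=1$ and no censoring, so that $v=e-1$. A jump whose weighted average is one percent of the hazard corresponds to $\eps=0.01(1-e^{-1})$. By part (i), it is compatible with a bias of more than fourteen percent of the cumulative hazard.

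\begin{corollary}\label{cor:inference}
{\rm(i)} For every $n$, every $\eps>0$ and every estimator $\widetilde\Theta$,
\[
\sup_{\Mscr(\eps)}\E\,|\widetilde\Theta-\Theta_\risk(\tau)|\ \ge\ \frac{B^+(\eps)-B^-(\eps)}{2}\ \ge\ (v\eps/2)^{1/2}.
\]
The middle term is $\{1+o(1)\}(2v\eps)^{1/2}$ as $\eps\to0$.

{\rm(ii)} Suppose that~\eqref{eq:clt} holds, that $\eps_n\to0$, and that $(2v\,nh\,\eps_n)^{1/2}/\sigma\to b\in[0,\infty]$. For $x>0$, the infimum over $\Mscr(\eps_n)$ of the probability that $\widehat\Theta\pm x\widehat\sigma/(nh)^{1/2}$ covers $\Theta_\risk(\tau)$ tends to
\[
\Phi(x-b)-\Phi(-x-b),
\]
where $\Phi$ is the standard normal distribution function.
\end{corollary}

\begin{proof}
An estimator has the same distribution under any two models in $\Mscr(\eps)$. The triangle inequality therefore gives the first bound in (i). The model without a confounder has $j=0$ and $B=0$, so $B^-(\eps)\le0$, and the rest of (i) follows from Theorem~\ref{thm:bias}(i).

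For (ii), put $W_n=(nh)^{1/2}\{\widehat\Theta-\Theta_\obs(\tau)\}/\sigma$ and $\beta=(nh)^{1/2}B/\sigma$. The coverage probability is
\[
\pr(W_n-x\widehat\sigma/\sigma\le-\beta)-\pr(W_n+x\widehat\sigma/\sigma<-\beta).
\]
By the theorems of Slutsky and P\'olya, this equals $\Phi(x-\beta)-\Phi(-x-\beta)+o(1)$ uniformly in $\beta$. The leading term is a decreasing function of $|\beta|$, and the supremum of $|\beta|$ over $\Mscr(\eps_n)$ tends to $b$ by Theorem~\ref{thm:bias}(i).
\end{proof}

The usual intervals thus keep their asymptotic level over $\Mscr(\eps_n)$ if and only if $nh\,\eps_n\to0$. The jump must be small compared with the variance of the estimator; being small compared with its standard error is not enough. On the other hand, the error of $\widehat\Theta$ is at most $\{1+o(1)\}(2v\eps_n)^{1/2}+O_p((nh)^{-1/2})$ throughout the class, and part (i) shows that no estimator can reduce the first of these terms.

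\subsection{Derivatives at the cut-off}\label{sec:derivatives}
\citet{stoltenberg2022} also estimates $\Theta^{(\nu)}(t,z_0)$, the $\nu$th derivative of the population effect with respect to $z$. Such derivatives describe how the effect would change if the threshold were moved \citep{dong2015}. What the data determine, through one-sided derivatives of the observed hazard, is $\Theta_\obs^{(\nu)}(t,z_0)$. Homogeneity at the single point $z_0$ does not make the two equal, but Lemma~\ref{lemma:identity} limits how fast heterogeneity can grow away from that point.

\begin{theorem}\label{thm:half}{\sc (Half of the derivatives)}
Let $0\le\nu\le S$ be integers. Consider the models that satisfy Assumptions~\ref{ass:cens} and~\ref{ass:smooth}, and in which $\bar\alpha_0(t,z)$ and $\bar\alpha_1(t,z)$ have $S$ continuous derivatives in $z$ near $z_0$ for every $t$.
\begin{itemize}\itemsep-0.1em
\item[{\rm(i)}] If $2\nu\le S$, every such model has $\Theta^{(\nu)}(t,z_0)=\Theta_\obs^{(\nu)}(t,z_0)$ for all $t$.
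\item[{\rm(ii)}] If $2\nu>S$, there are two such models that give the data the same law but have different values of $\Theta^{(\nu)}(\tau,z_0)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By~\eqref{eq:glue}, the derivatives of $a_{0k}$ and $a_{1k}$ agree at $z_0$ up to order $S$, so those of $j$ vanish there. Taylor's formula and joint continuity give $\sup_t|j(t,z)|=o(|z-z_0|^S)$, and hence $J(t,z)=o(|z-z_0|^S)$. Since the hazards are bounded and $H(\tau)<1$, there is a constant $p_0>0$ with $P_0\ge p_0$. The function $x\mapsto\phi(e^x)=e^x-1-x$ is convex, so Jensen's inequality and~\eqref{eq:budget} give
\[
\phi\{\exp(\E_zD_t)\}\le\E_z\phi(R_t)\le J(t,z)/p_0 .
\]
Now $\phi(e^x)\ge\min(x^2,1)/3$, and $\E_zD_t=\Theta_\obs(t,z)-\Theta(t,z)$ by~\eqref{eq:D}. It follows that
\[
\Theta_\obs(t,z)-\Theta(t,z)=o(|z-z_0|^{S/2}).
\]
The left side has $S$ continuous derivatives in $z$. Those of order at most $S/2$ must therefore vanish at $z_0$.

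(ii) We use the model~\eqref{eq:two}. Let $\kappa$ equal a constant $\kappa_0>0$ on $[\tau/2,\tau]$. Let $\eta(t,z)=\zeta(t)\sin^\nu(z-z_0)$, where $\zeta$ is smooth, vanishes on $[0,\tau/2]$, and has $|\zeta'|\le1$ and $\zeta(\tau)>0$. Assumptions~\ref{ass:cens} and~\ref{ass:smooth} hold. Since $\kappa'\Delta=0$ at all times, \eqref{eq:twoformulas} shows that $a_{00}=a_{10}=a_{11}$, a function of $t$ alone, and that $a_{01}-a_{11}=\eta'\Delta$. This last function is smooth and is $O(|z-z_0|^{2\nu})$. By~\eqref{eq:glue}, both $\bar\alpha_k$ have $2\nu-1\ge S$ continuous derivatives in $z$. Again by~\eqref{eq:twoformulas},
\[
\Theta^{(\nu)}(\tau,z_0)=\nu!\,\zeta(\tau)\tanh\kappa_0>0 .
\]
The model with the same $\kappa$ and $\eta=0$ also belongs to the class. It gives the data the same law and has $\Theta=0$.
\end{proof}

The theory of \citet{stoltenberg2022} uses $S\ge p+2$ and $\nu\le p$. For local linear and local quadratic fits this implies $2\nu\le S$. Under Assumptions~\ref{ass:cens} and~\ref{ass:smooth}, these fits therefore target the derivatives of the population effect without a separate homogeneity assumption. The first failure is the third derivative from a local cubic fit with $S=5$. For $S/2<\nu\le S$ the at-risk reading does have content of its own: $\Theta_\obs^{(\nu)}$ equals $\Theta_\risk^{(\nu)}$ at the cut-off, but need not equal $\Theta^{(\nu)}$.

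\section{Concluding remarks}
For an uncensored outcome, continuity of the conditional means of the potential outcomes leaves the individual effects unrestricted. Its apparent analogue for hazards is much stronger, because the population being averaged over is itself an outcome of treatment. In a continuously varying population, the exact condition is homogeneity at the cut-off, and the approximate condition controls the bias only through a square root.

Three questions are left open. First, Theorem~\ref{thm:bias} gives $B^\pm(\eps)$ exactly only in the cases (ii) and (iii); in the others we have the first-order term. Second, each of our least favourable models has bounded hazards, but the bound grows along the sequence. Section~\ref{sec:two} shows that the square-root order occurs under a fixed bound as well, while the best constant may then be smaller. Third, in a fuzzy design each observed risk set mixes treated and untreated units, and Lemma~\ref{lemma:identity} does not apply as it stands.

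\appendix

\section{The least favourable models}\label{app:models}
In the models below, a unit has a low hazard until an internal clock passes a threshold, and a very high hazard afterwards. Treatment shifts the clock slightly. The initial position of the clock has a quasi-stationary law, a familiar way of producing a prescribed marginal hazard \citep{aalen2001}. Define
\[
\chi(x)=\begin{cases}e^x,&x\le0,\\ 1+x,&x\ge0.\end{cases}
\]

\begin{lemma}\label{lemma:models}
Let $\ell$ be continuously differentiable on $[0,\tau]$, with $\ell(0)=0$. For all large $K$ there is a model with bounded hazards that satisfies Assumptions~\ref{ass:cont} and~\ref{ass:cens} and has $a_{gg}=\mu_g$ for $g=0,1$. As $K\to\infty$, uniformly in $(t,z)$,
\[
a_{10}-\mu_0\to m\{\chi(-\ell)-1\},\qquad a_{01}-\mu_1\to m\{\chi(\ell)-1\},\qquad j\to m\,\phi(e^{-|\ell|}).
\]
\end{lemma}

\begin{proof}
Write $x_+$ and $x_-$ for the positive and negative parts of $x$. For $K\ge2$ let
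\[
q(u)=K\min(1,K^2u_+),\qquad Q(u)=\int_{-\infty}^uq(w)\,\dd w,\qquad \pi(u)=\frac{e^{u-Q(u)}}{\int e^{w-Q(w)}\,\dd w}.
\]
We have $Ku_+-1/(2K)\le Q(u)\le Ku_+$ and $\int e^{u-Ku_+}\,\dd u=K/(K-1)$. Thus $\pi$ is a probability density, and
\begin{equation}
\pi(u)=\{1+O(1/K)\}\,e^{u-Ku_+}\quad\text{uniformly in $u$}.
\label{eq:pi}
\end{equation}
Since $\pi'=(1-q)\pi$ integrates to zero, $\int q\pi\,\dd u=1$.

Let $U$ have density $\pi$, independently of $Z$. Set
\[
m_0=m-(\ell')_+/K,\qquad m_1=m-(\ell')_-/K,\qquad M_g(t,z)=\int_0^tm_g(s,z)\,\dd s .
\]
Then $M_1-M_0=\ell/K$. As $m$ is bounded away from zero, $0\le m_g\le\mu_g$ for large $K$. The hazards
\[
\alpha_g(t,z,u)=\mu_g(t,z)+m_g(t,z)\{q(u+M_g(t,z))-1\}
\]
are then nonnegative, bounded and continuous. Integrating them in time gives
\[
\pi(u)\exp\Big\{-\int_0^t\alpha_g(s,z,u)\,\dd s\Big\}
=\exp\Big\{-\int_0^t\mu_g(s,z)\,\dd s\Big\}\,\pi(u+M_g(t,z)).
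\]
In risk set $g$, therefore, $U+M_g$ has density $\pi$. It follows that
\begin{equation}
a_{gk}=\mu_k+m_k\{\psi(M_k-M_g)-1\},\qquad \psi(x)=\int q(u+x)\pi(u)\,\dd u .
\label{eq:agk}
\end{equation}
Because $\psi(0)=1$, we get $a_{gg}=\mu_g$. All four functions are continuous in $z$.

The substitution $u=w/K$ gives
\[
\psi(x/K)=\int\min\{1,K(w+x)_+\}\,\pi(w/K)\,\dd w\ \to\ \int_{-x}^\infty e^{-w_+}\,\dd w=\chi(x).
\]
Here we used~\eqref{eq:pi} and dominated convergence, with a multiple of $I\{w>-x\}e^{-w_+/2}$ as the dominating function. The functions $x\mapsto\psi(x/K)$ are nondecreasing and $\chi$ is continuous, so the convergence is uniform on bounded intervals. The first two limits now follow from~\eqref{eq:agk}. Their sum is the third, since $\chi(\ell)+\chi(-\ell)-2=\phi(e^{-|\ell|})$.
\end{proof}

If $\mu_0\le\mu_1$ and $\ell\ge0$, the limits satisfy $j=a_{00}\phi(a_{10}/a_{00})$. Along these models the lower bound~\eqref{eq:lower} is thus attained in the limit, for all $t$ at once.

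\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}
Everything is evaluated at $z_0$, we write $\E$ for $\E_{z_0}$, and unmarked integrals are over $[0,\tau]$ with respect to $\dd s$. We first show that the stated values are approached, and then that they can not be exceeded.

\medskip\noindent{\it Attainment.} Let $\ell^*$ be continuous and without zeros, and suppose that $\int y_0m\,\phi(e^{-|\ell^*|})\le\eps$. We claim that
\begin{equation}
B^-(\eps)\le\int m\{\chi(-\ell^*)-1\}\le B^+(\eps).
\label{eq:attain}
\end{equation}
Take a continuously differentiable $\ell$ that lies between $0$ and $\ell^*$ and has $\ell(0)=0$. In the models of Lemma~\ref{lemma:models}, $\sup_tJ(t)$ tends to $\int y_0m\,\phi(e^{-|\ell|})$. This is strictly less than $\eps$, because $|\ell|<|\ell^*|$ near zero. These models therefore belong to $\Mscr(\eps)$ for large $K$, and their bias tends to $\int m\{\chi(-\ell)-1\}$. Such functions $\ell$ approximate $\ell^*$ in $L^1$, and $\chi$ is Lipschitz, which proves~\eqref{eq:attain}.

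The choice $\ell^*=-\log\rho$ gives the value in (ii), and $\ell^*=\log\rho$ gives the value in (iii). For (i), take $\ell^*=\mp(2\eps/v)^{1/2}/y_0$. Both choices are admissible, since $\phi(e^{-|x|})\le x^2/2$. The negative one gives $B^+(\eps)\ge(2v\eps)^{1/2}$. The positive one, with $e^{-x}-1\le-x+x^2/2$ for $x\ge0$, gives $B^-(\eps)\le-(2v\eps)^{1/2}+O(\eps)$.

\medskip\noindent{\it The bound in {\rm(ii)}.} From now on, consider any model in $\Mscr(\eps)$. For $w,\lambda>0$, the function
\begin{equation}
r\mapsto w\phi(r)+\lambda(r-1)\quad\text{is smallest at}\quad r=w/(w+\lambda).
\label{eq:lagrange}
\end{equation}
Put $r=a_{10}/\mu_0$. By~\eqref{eq:lower}, and by~\eqref{eq:lagrange} with $w=y_0$,
\[
\eps+\lambda B\ge\int\mu_0\{y_0\phi(r)+\lambda(r-1)\}
\ge\int\mu_0\{y_0\phi(\rho)+\lambda(\rho-1)\}.
\]
Since $m=\mu_0$, the right side is $\eps-\lambda\int m(1-\rho)$. Hence $B\ge-\int m(1-\rho)$.

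\medskip\noindent{\it The bound in {\rm(iii)}.} Now put $r=a_{01}/\mu_1$. Exchanging the labels in~\eqref{eq:lower} gives
\[
\int_0^ty_1\{j-\mu_1\phi(r)\}\,\dd s\ge0\quad\text{for all $t$}.
\]
Let $w=y_0-\lambda$. The ratio $w/y_1=(y_0/y_1)(1-\lambda/y_0)$ is positive and continuous. It is nonincreasing because $\mu_1\le\mu_0$, and is therefore a nonnegative mixture of indicators of intervals $[0,t]$. Consequently $\int wj\ge\int w\mu_1\phi(r)$. From~\eqref{eq:jump} we have $B=\int j-\int\mu_1(r-1)$. Using~\eqref{eq:lagrange}, where now $w/(w+\lambda)=\rho$,
\[
\eps-\lambda B\ge\int wj+\lambda\int\mu_1(r-1)
\ge\int\mu_1\{w\phi(\rho)+\lambda(\rho-1)\}.
\]
Since $m=\mu_1$, the right side is $\eps+\lambda\int m\log\rho$. Hence $B\le-\int m\log\rho$.

\medskip\noindent{\it The bound in {\rm(i)}.} The task is to replace $\alpha_0$ by $\alpha_1$ at those times when the treated have the lower observed hazard. Write $P=P_0$ and $\vartheta=\mu_1-\mu_0$. By~\eqref{eq:D}, the path $D$ is continuously differentiable, with $D'=\vartheta-\alpha_1+\alpha_0$. The bias is
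\[
B=\E\int P(e^D-1)\alpha_0/y_0,
\]
and~\eqref{eq:budget} gives
\begin{equation}
\sup_{s\le\tau}\E\{P(s)\phi(R_s)\}\le\eps,\qquad \E\int P\alpha_0\phi(R)\le\eps .
\label{eq:two_budgets}
\end{equation}

Let $V$ be a finite, possibly empty, union of closed intervals on which $\vartheta<0$. Let $\widetilde\alpha$ equal $\alpha_1$ on $V$ and $\alpha_0$ elsewhere, so that
\begin{equation}
\alpha_0=\widetilde\alpha+I_V(D'-\vartheta),\qquad 0\le\widetilde\alpha\le\alpha_0-I_VD' .
\label{eq:swap}
\end{equation}
Set $v_V=\int\{I_V\mu_1+(1-I_V)\mu_0\}/y_0$. The constants in the $O$-terms below depend on $V$, $\tau$, $H$, $\mu_0$ and $\mu_1$, but not otherwise on the model.

For $0<\delta\le1$, define $f(x)=(e^x-1)I\{|x|\le\delta\}$. Taylor's formula on $[-1,1]$, and the boundedness of $|e^x-1|/\phi(e^x)$ outside this interval, give
\begin{equation}
|e^x-1-f(x)|\le\frac{c_0}{\delta}\,\phi(e^x),\qquad f(x)^2\le2e^{3\delta}\phi(e^x),
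\label{eq:elementary}
\end{equation}
for an absolute constant $c_0$. We also have the pathwise bounds
\begin{equation}
\int_V\frac{P}{y_0}f(D)D'\,\dd s=O(\delta^2),\qquad \int_VPf(D)^2D'\,\dd s=O(\delta^3).
\label{eq:pathwise}
\end{equation}
To see this, let $F_k(x)=\int_0^xf(u)^k\,\dd u$ for $k=1,2$, so that $\sup_x|F_k(x)|=O(\delta^{k+1})$. The path $F_k(D)$ is absolutely continuous, with derivative $f(D)^kD'$ almost everywhere. The function $P$ is monotone with values in $[0,1]$, and $1/y_0$ is monotone and bounded. Hence $P$ and $P/y_0$ have supremum and total variation $O(1)$. Integration by parts on each interval of $V$ gives~\eqref{eq:pathwise}.

By the identity in~\eqref{eq:swap},
\[
\begin{split}
B={}&\E\int\frac{P}{y_0}f(D)\widetilde\alpha
+\E\int\frac{P}{y_0}\{e^D-1-f(D)\}\alpha_0\\
&+\E\int_V\frac{P}{y_0}f(D)D'\,\dd s
-\int_V\frac{\vartheta}{y_0}\,\E\{Pf(D)\}\,\dd s .
\end{split}
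\]
The second term is $O(\eps/\delta)$ by~\eqref{eq:two_budgets} and~\eqref{eq:elementary}. The same holds for the fourth, because $\E\{P(e^D-1)\}=0$. The third is $O(\delta^2)$ by~\eqref{eq:pathwise}. By the Cauchy--Schwarz inequality, the square of the first is at most
\[
\Big\{\E\int Pf(D)^2\widetilde\alpha\Big\}\Big\{\E\int\frac{P}{y_0^2}\,I\{|D|\le\delta\}\,\widetilde\alpha\Big\}.
\]
The first factor is at most $2e^{3\delta}\eps+O(\delta^3)$, by the inequality in~\eqref{eq:swap} together with~\eqref{eq:two_budgets}, \eqref{eq:elementary} and~\eqref{eq:pathwise}. In the second factor, use $\E(P\alpha_0)=y_0\mu_0$ outside $V$. On $V$, use $I\{|D|\le\delta\}\le e^\delta R$ and $\E(PR\alpha_1)=y_0\mu_1$. This bounds the second factor by $e^\delta v_V$.

Choose $\delta=\eps^{2/5}$. Then $\delta^3=o(\eps)$, while $\eps/\delta$ and $\delta^2$ are $o(\eps^{1/2})$. We conclude that
\[
\limsup_{\eps\to0}\ \eps^{-1/2}\sup_{\Mscr(\eps)}|B|\le(2v_V)^{1/2}.
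\]
The set $\{\vartheta<0\}$ is relatively open in $[0,\tau]$, so $V$ can be chosen to make $v_V$ arbitrarily close to $v$. This completes the proof. \qed

\end{document}
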